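# Tracking controllability of point masses in a viscous Burgers fluid

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ point masses carried by a one-dimensional viscous Burgers fluid whose velocity is controlled at $k=1$ or $k=2$ endpoints. We prove that all continuous collision-free paths issuing from the initial positions can be tracked approximately if and only if $N<k$. For linear parabolic equations, the corresponding condition is $N\le k$. For one mass and two controls we determine the exactly trackable paths, up to a borderline case. Such a path must be Gevrey of order two, and its local radius, suitably normalized, must be at least its distance to the boundary. The strict inequality is sufficient, with no smallness assumption: on the whole time interval if the system starts from rest, and after an arbitrarily short transient otherwise. For $N\ge k$, the trajectories near any collision-free path obey interior Gevrey bounds that do not depend on the controls, so they form a nowhere dense set.

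**Key words:** Burgers equation, fluid-structure interaction, Gevrey class, moving target, tracking controllability

**AMS subject classification:** 35K55, 35Q93, 35R35, 74F10, 93B05.

**Abbreviated title:** Tracking point masses in a Burgers fluid

## 1. Introduction

Let $L,T>0$. This paper is concerned with the following model for $N$ point masses $m_1,\dots,m_N>0$ immersed in a viscous fluid:

$$
\begin{cases}
y_t-y_{xx}+yy_x=0 & t\in(0,T),\ x\in(0,L)\setminus\{h_1(t),\dots,h_N(t)\},\\
h_i'(t)=y(t,h_i(t)) & t\in(0,T),\ 1\le i\le N,\\
m_ih_i''(t)=[y_x](t,h_i(t)) & t\in(0,T),\ 1\le i\le N,\\
y(t,0)=v_0(t),\quad y(t,L)=v_L(t) & t\in(0,T),\\
y(0,\cdot)=y^0,\quad h(0)=x^0.
\end{cases}\tag{1.1}
$$

Here $y$ is the velocity of the fluid, $h=(h_1,\dots,h_N)$ lists the positions of the masses in increasing order, and $[y_x]$ is the right limit of $y_x$ minus its left limit. We write $k$ for the number of controls. If $k=2$, both $v_0$ and $v_L$ can be chosen. If $k=1$, we impose $v_0=0$.

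Given a path $\bar h$, we ask whether the controls can make $h$ equal to $\bar h$, or uniformly close to it, during the whole time interval.

The question was raised by Apraiz, Bárcena-Petisco and Muñoz-Matute [ABM, Section 6]. For linear parabolic equations with analytic coefficients, they proved that $k$ boundary controls approximately prescribe the solution along $k$ given disjoint analytic curves, and that they cannot do so at $k+1$ fixed points. In (1.1) the output is again the trace of the solution on a moving point. However, the point is now moved by the output itself, and the equation is nonlinear.

Our results involve the following local measure of regularity. For a compact interval $I$ and $r>0$, put

$$
M_n(r)=\Big(\frac8{r^2}\Big)^n n!^2,\qquad \|f\|_{r,I}=\sup_{n\ge0}\frac{\|f^{(n)}\|_{L^\infty(I)}}{M_n(r)}.
$$

The *radius* $R_f(t)\in[0,\infty]$ is the supremum of the $r$ such that $\|f\|_{r,I}<\infty$ for some neighborhood $I$ of $t$, and is $0$ if there is no such $r$. Gevrey functions of order less than two, and in particular analytic functions, have infinite radius.

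In Sections 3 and 4 we find the threshold for exact tracking of one mass with two controls. With $d(t)=\min\{\bar h(t),L-\bar h(t)\}$,

$$
R_{\bar h}\ge d\ \text{ is necessary},\qquad R_{\bar h}>d\ \text{ is sufficient}. \tag{1.2}
$$

These are Theorems 3.4 and 4.1. If $y^0=0$, they apply from $t=0$, with $\bar h$ extended by $x^0$ to negative times. For arbitrary $y^0\in H^1(0,L)$, exact tracking holds on $[\tau,T]$ for any $\tau\in(0,T)$. The initial data, the displacement, the speed and the acceleration may all be large. The same construction approximates every continuous path issuing from $x^0$.

In Section 5 we show that approximate tracking fails in all other cases. If $N\ge k$, the trajectories that stay near a given collision-free path satisfy Gevrey bounds inside $(0,T)$ that are independent of the controls (Theorem 5.1). Thus, for any initial data,

$$
\text{(1.1) is approximately tracking controllable}\iff N<k .
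$$

In particular, the count of [ABM] does not carry over to one mass and one control. In that case small, sufficiently regular motions from rest can be tracked exactly (Proposition 5.6), yet the trajectories are nowhere dense for the uniform norm.

The reason for this dichotomy is as follows. Once the path is fixed, the Hopf–Cole transformation turns (1.1) into a linear problem whose solution must be positive. With two controls and one mass, we restore positivity by adding rapidly growing solutions. These correspond to strong viscous shocks that hold the mass from both sides. If $N\ge k$, some interval of fluid touches no control, and there the $L^2$ norm of the Hopf–Cole function cannot increase. Together with a Riccati inequality, this shows that a strong push is incompatible with staying near the path. The necessary condition in (1.2) has a different source, namely a Gaussian estimate for the nonlinear flow in complex time.

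Exact tracking for the heat equation goes back to the power series method of [LMR], which was extended to a Stefan problem in [DPRM]. The cost of approximate tracking is estimated in [BZ]. Davron and Lissy [DL] characterized the trackable outputs of the one-dimensional heat equation at a fixed endpoint, and Liu and Wu [LW] treated Grushin equations. Our $R_f/\sqrt2$ is the Gevrey radius used in those two papers, so the constant in (1.2) agrees with theirs. Their results also settle the borderline case, but they concern linear time-invariant systems.

The model (1.1) is due to Vázquez and Zuazua [VZ]. Its local null controllability, for one mass, was proved with two controls in [DF] and with one control in [LTT]. A global result in large time, with a force applied to the mass, is given in [RRT], and the local steering of a massless particle is studied in [H]. These works prescribe a final state rather than a path. Remote tracking of rigid bodies is known for a planar perfect fluid [GKS] and for a stationary Stokes fluid [K]. In those models incompressibility transmits the control instantaneously, and no Gevrey threshold appears.

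Several of our tools have been used for the Burgers equation without masses. The Hopf–Cole transformation serves to generate trajectories in [KMV], to reach large constant states in [C], and to obtain obstructions from positivity in [GI]. One-sided bounds independent of the control go back to [Di, FI]. The weighted estimate of Section 3 is a nonlinear version of Davies' method [Da].

Section 2 fixes the setting. Section 3 proves the necessary condition, Section 4 the sufficient condition, and Section 5 the obstruction. Section 6 lists open problems, and the Appendix collects the facts on Gevrey functions that we use.

## 2. Preliminaries and notation

- We put $h_0=0$, $h_{N+1}=L$ and $\mathcal Q=\{x\in\mathbb R^N:0<x_1<\dots<x_N<L\}$.
- The initial data satisfy $x^0\in\mathcal Q$ and $y^0\in H^1(0,L)$, with $y^0(0)=0$ if $k=1$.
- $\mathcal P$ is the set of continuous paths $\bar h:[0,T]\to\mathcal Q$ with $\bar h(0)=x^0$, endowed with the uniform distance.
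- Unless otherwise stated, cut-off functions and partitions of unity in time are Gevrey of order $3/2$, so they have infinite radius.

**Definition 2.1.** A *solution* of (1.1) is a pair $(y,h)$ satisfying the equations almost everywhere, such that $h\in H^2(0,T)^N\cap\mathcal P$,

$$y\in C([0,T];H^1(0,L))\cap H^1(0,T;L^2(0,L)),$$

and $y_{xx}$ is square integrable in each region $\{h_j(t)<x<h_{j+1}(t)\}$. We then call $h$ a *trajectory*. The system is *approximately tracking controllable* if the trajectories obtained by varying the controls are dense in $\mathcal P$.

*Remark 2.2.* The data and the controls determine the solution. Let $X(t,\cdot)$ be the piecewise affine map that sends each integer $i\in[0,N+1]$ to $h_i(t)$. Then $u(t,s)=y(t,X(t,s))$ satisfies

$$\Big(X_s+\sum_i m_i\delta_i\Big)u_t-(u_s/X_s)_s+(u-X_t)u_s=0.$$

Given two solutions, test the difference of the equations with $e=u-\tilde u$. The quantity $\mathcal E=\int X_se^2+\sum m_ie(t,i)^2+|h-\tilde h|^2$ satisfies $\mathcal E'\le C(1+\|\tilde u_t\|_{L^2})\mathcal E$, so it vanishes.

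We use freely the maximum principle, maximal $L^2$ regularity and local estimates for linear parabolic equations [LSU]. We also use the following unique continuation property [SS]. If $I$ is an open interval, $V$ is locally bounded, and a smooth solution of $\theta_t=\theta_{zz}+V\theta$ on $I\times[0,r]$ satisfies $\theta=\theta_z=0$ on $I\times\{0\}$, then $\theta=0$.

## 3. A necessary condition for exact tracking

### 3.1. The uncontrolled flow in complex time

We work in the frame of one mass $m$. Fix $\ell>0$ and consider the complex Hilbert spaces

$$\mathcal H=L^2\big((-\ell,\ell),\,dz+m\delta_0\big),\qquad \mathcal V=H^1_0(-\ell,\ell),\quad \|u\|_{\mathcal V}=\|u_z\|_{L^2}.$$

Let $A$ be the positive self-adjoint operator in $\mathcal H$ associated with the form $\int u_z\bar w_z\,dz$ on $\mathcal V$. Thus $Au=-u_{zz}$ for $z\ne0$, and $(Au)(0)=-[u_z](0)/m$. Put $B(u,w)=(u-u(0))w_z$, with the value $0$ at $z=0$. This is a bounded bilinear map from $\mathcal V\times\mathcal V$ to $\mathcal H$. In the moving frame, the equations for the fluid and the mass read

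$$u'+Au+B(u,u)=0.\tag{3.1}$$

**Lemma 3.1.** *Let $\alpha\in(0,\pi/2)$ and $K>0$. There is $\zeta_0>0$ such that, whenever $\|u^0\|_{\mathcal V}\le K$, equation (3.1) has a solution $u(\zeta)=S(\zeta)u^0$ with $u(0)=u^0$ on*

$$\Sigma=\{|\zeta|\le\zeta_0,\ |\arg\zeta|\le\alpha\}.$$

*It is continuous and bounded by $2K$ in $\mathcal V$, and holomorphic with values in $D(A)$ in the interior of $\Sigma$. It is real if $u^0$ and $\zeta$ are real.*

*Proof.* For $\operatorname{Re}\zeta>0$, the operator $e^{-\zeta A}$ is a contraction of $\mathcal V$, and its norm from $\mathcal H$ to $\mathcal V$ is at most $(\operatorname{Re}\zeta)^{-1/2}$. Consider the continuous functions $\Sigma\to\mathcal V$ that are holomorphic in the interior and bounded by $2K$. If $K\zeta_0^{1/2}$ is small, the map

$$u\mapsto e^{-\zeta A}u^0-\zeta\int_0^1e^{-(1-s)\zeta A}B\big(u(s\zeta),u(s\zeta)\big)\,ds$$

is a contraction of this set. By maximal regularity, its fixed point solves (3.1) on $(0,\zeta_0)$ and belongs to $H^1(0,\zeta_0;\mathcal H)\cap L^2(0,\zeta_0;D(A))$. By analytic continuation, (3.1) holds in $\mathcal V'$ in the interior of $\Sigma$. Hence $Au=-u'-B(u,u)$ is holomorphic in $\mathcal H$. ∎

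**Lemma 3.2.** *Let $0<r_1<\ell$ and $|\beta|<\pi/2$. Let $u_1,u_2\in C([0,s_0];\mathcal V)$ be strong solutions, bounded by $2K$ in $\mathcal V$, of*

$$\partial_su_j+e^{i\beta}\big(Au_j+B(u_j,u_j)\big)=g_j,$$

*where $g_1-g_2$ vanishes for $|z|<r_1$. For $\kappa\ge0$, put $\omega(z)=e^{\kappa(r_1-|z|)_+}$ and $p=\omega(u_1-u_2)$. Then*

$$\|p(s)\|_{\mathcal H}\le \exp\Big(\frac{(\kappa+C_1)^2s}{\cos\beta}\Big)\Big(\|p(0)\|_{\mathcal H}+\int_0^s\|g_1-g_2\|_{\mathcal H}\Big),$$

*where $C_1$ depends only on $K$ and $\ell$.*

*Proof.* We test the equation of $w=u_1-u_2$ with $\omega^2w$. Since $|\omega'|\le\kappa\omega$,

$$\operatorname{Re}\, e^{i\beta}\langle Aw,\omega^2w\rangle\ge\cos\beta\,\big(\|p\|_{\mathcal V}^2-\kappa^2\|p\|_{\mathcal H}^2\big)-2\kappa|\sin\beta|\,\|p\|_{\mathcal V}\|p\|_{\mathcal H}.$$

The difference of the nonlinear terms is $B(u_1,w)+B(w,u_2)$. The weight is largest at $z=0$, so $|\omega(w-w(0))|\le2\|p\|_{L^\infty}$. Therefore

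$$\|\omega B(u_1,w)\|_{\mathcal H}+\|\omega B(w,u_2)\|_{\mathcal H}\le2C_0\|p\|_{\mathcal V}+C_0\kappa\|p\|_{\mathcal H}.$$

Maximizing over $\|p\|_{\mathcal V}$, we obtain

$$\frac12\frac d{ds}\|p\|_{\mathcal H}^2\le\Big(\frac{(\kappa|\sin\beta|+C_0)^2}{\cos\beta}+\kappa^2\cos\beta+C_0\kappa\Big)\|p\|_{\mathcal H}^2+\|g_1-g_2\|_{\mathcal H}\|p\|_{\mathcal H}.$$

The coefficient in parentheses is at most $(\kappa+2C_0)^2/\cos\beta$, and Gronwall's lemma concludes the proof. ∎

### 3.2. Regularity of the trajectories

**Proposition 3.3.** *Let $0<r<\ell$ and $K,\sigma>0$. Consider a solution on $[t_1,t_2]$ in which $h_i$ stays at distance at least $\ell$ from $h_{i-1}$ and $h_{i+1}$, and*

$$\|y(t,h_i(t)+\cdot)\|_{H^1(-\ell,\ell)}\le K\qquad\text{for } t_1\le t\le t_2.$$

*Then $\|h_i'\|_{r,I}\le C$ for every compact interval $I\subset(t_1+\sigma,t_2)$, where $C$ depends only on $r,\ell,K,\sigma$ and $m_i$.*

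*Proof.* **Step 1. Localization.** Fix $r_1\in(r,\ell)$, put $q=r^2/r_1^2$, and choose $\alpha<\pi/2$ with $\sin\alpha>q$. Let $\chi\in C_c^\infty(-\ell,\ell)$ equal $1$ on $[-r_1,r_1]$. The function $w(t,z)=\chi(z)y(t,h_i(t)+z)$ is bounded in $\mathcal V$ and satisfies

$$w'+Aw+B(w,w)=g,\qquad w(t,0)=h_i'(t).$$

Here $g$ vanishes for $|z|<r_1$ and involves only $y$, $y_x$ and $h_i'$, so $\|g(t)\|_{\mathcal H}\le C$.

For $\tau\in[t_1,t_2]$ and $t\in\tau+\Sigma$, define

$$u_\tau(t)=S(t-\tau)w(\tau),\qquad F(\tau,t)=u_\tau(t)|_{z=0}.$$

Thus $F(\tau,\cdot)$ is the velocity that the mass would have if $g$ were switched off at time $\tau$.

**Step 2. Dependence on $\tau$.** Let $0<\tau'-\tau<\zeta_0$, and let $t-\tau$ and $t-\tau'$ be interior to $\Sigma$. Apply Lemma 3.2 first to $w$ and $u_\tau$ on $[\tau,\tau']$, and then to $u_{\tau'}$ and $u_\tau$ on the segment from $\tau'$ to $t$. Since $\|p\|_{\mathcal H}\ge\sqrt m\,|p(0)|$, we get

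$$|F(\tau',t)-F(\tau,t)|\le C(\tau'-\tau)\exp\Big(-\kappa r_1+(\kappa+C_1)^2\Big(\tau'-\tau+\frac1{\operatorname{Re}\frac1{t-\tau'}}\Big)\Big).$$

Hence $\tau\mapsto F(\tau,\cdot)$ is locally Lipschitz with values in the Hilbert space of square integrable holomorphic functions on any small disc. It follows that, for almost every $\tau$, the derivative $G(\tau,\cdot)=\partial_\tau F(\tau,\cdot)$ exists and is holomorphic in the interior of $\tau+\Sigma$.

We choose $\kappa=\frac{r_1}2\operatorname{Re}\frac1{t-\tau}-C_1$, which is nonnegative after reducing $\zeta_0$. This gives

$$|G(\tau,t)|\le C\exp\Big(-\frac{r_1^2}4\operatorname{Re}\frac1{t-\tau}\Big).\tag{3.2}$$

**Step 3. Cauchy estimates.** Let $t=\tau+\delta$ with $0<\delta<\zeta_0/2$. The disc $|\zeta-\delta|\le q\delta$ is interior to $\Sigma$, and $\operatorname{Re}(1/\zeta)\ge1/(2\delta)$ on it. By (3.2) and the inequality $x^ne^{-x}\le n!$,

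$$|\partial_t^nG(\tau,t)|\le C\,n!\,(q\delta)^{-n}e^{-r_1^2/(8\delta)}\le C\,n!^2\Big(\frac8{qr_1^2}\Big)^n=CM_n(r).$$

In particular, $G(\tau,\cdot)$ remains smooth when it is extended by zero to real $t\le\tau$.

Lemma 3.2 also shows that $F(\tau,t)\to h_i'(t)$ as $\tau\uparrow t$. Therefore

$$h_i'(t)=F(\tau_0,t)+\int_{\tau_0}^{t_2}G(\tau,t)\,d\tau,\qquad t_1\le\tau_0<t<\min\{t_2,\tau_0+\zeta_0/2\},$$

and we may differentiate under the integral sign. At a given point of $I$, take $\tau_0$ at distance $\min\{\sigma,\zeta_0/4\}$ to its left. The $n$-th derivative of the first term is then at most $C^{n+1}n!$, which is $O(M_n(r))$. ∎

**Theorem 3.4.** *Every trajectory of (1.1) satisfies*

$$R_{h_i}(t)\ge\min\{h_i(t)-h_{i-1}(t),\ h_{i+1}(t)-h_i(t)\},\qquad 0<t<T,\quad 1\le i\le N.$$

*If $y^0=0$ and $h$ is extended by $x^0$ to negative times, this also holds at $t=0$.*

*Proof.* Take $r<\ell$ below the right-hand side and apply Proposition 3.3 on a small interval around $t$. If $y^0=0$, first extend the solution by the state of rest to $t<0$. ∎

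## 4. Tracking one mass with two controls

In this section $N=1$ and $k=2$, and we omit the index $i$.

**Theorem 4.1.** *Let the target $\bar h$ take values in $(0,L)$, and put $d=\min\{\bar h,L-\bar h\}$.*

1. *Let $y^0=0$. Suppose that $\bar h$ is defined near $[0,T]$, equals $x^0$ for $t\le0$, and satisfies $R_{\bar h}>d$ on $[0,T]$. Then there are smooth controls for which $h=\bar h$ on $[0,T]$.*
2. *Let $y^0$ and $x^0$ be arbitrary, and let $0<\tau<T$. Suppose that $\bar h$ is defined near $[\tau,T]$ and satisfies $R_{\bar h}>d$ on $[\tau,T]$. Then there are controls for which $h=\bar h$ on $[\tau,T]$.*
3. *For arbitrary $y^0$ and $x^0$, the system is approximately tracking controllable.*

Part 2 implies that the mass can be given any position and any velocity in any positive time.

### 4.1. Reduction to a linear problem

Let $J$ be an open interval containing $T$, and let $h:J\to(0,L)$ be given. Put

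$$\ell_-=h,\qquad \ell_+=L-h,\qquad a=h''/2,\qquad b=e^{-mh'/2}.$$

Until the end of Section 4.2 we assume that

$$R_h>\min\{\ell_-,\ell_+\}\quad\text{on }J.\tag{4.1}$$

By Lemma A.1, the radii of $a$, $b$ and $1/b$ are at least $R_h$. Consider the equations

$$\partial_t\theta_\pm=\partial_z^2\theta_\pm\pm a(t)z\,\theta_\pm,\qquad\partial_z\theta_\pm(t,0)=0,\tag{4.2}$$

coupled by

$$\theta_+(t,0)=b(t)\,\theta_-(t,0).\tag{4.3}$$

A *pair* is a smooth real solution $(\theta_+,\theta_-)$ of (4.2)–(4.3), where $\theta_\pm$ is defined for $t\in J$, $t\le T$ and $0\le z\le\ell_\pm(t)$. Pairs form a vector space.

If a pair is positive, define

$$y(t,h(t)\pm z)=h'(t)\mp2\,\frac{\partial_z\theta_\pm}{\theta_\pm}(t,z).\tag{4.4}$$

By (4.2), the function $w(t,z)=y(t,h+z)-h'$ satisfies $w_t-w_{zz}+ww_z=-h''$ for $z\neq0$, and $w(t,0)=0$. Moreover, $w_z(t,0\pm)=-2\partial_t\log\theta_\pm(t,0)$, so (4.3) gives $[w_z]=mh''$. Thus $(y,h)$ satisfies the differential equations in (1.1), and its traces at $0$ and $L$ are the controls. Our task is to construct positive pairs.

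We begin by solving (4.2) forward in time, and then sideways.

**Lemma 4.2.** *Let $\theta$ be a smooth solution of (4.2), with either sign, on $J\times[0,L]$. If $\theta(\cdot,L)$ has infinite radius, then $R_{\theta(\cdot,0)}\ge R_h$ on $J$.*

*Proof.* Put $c=\theta(\cdot,L)$ and $u=\theta-c$. Then

$$u'+A_0u=\pm azu\pm azc-c',$$

where $A_0=-\partial_z^2$ with a Neumann condition at $0$ and a Dirichlet condition at $L$.

Fix $t\in J$ and $r<R_h(t)$, and write $M_n=M_n(r)$. Let $I_n$ be the interval with center $t$ and half-length $\delta(1+(n+1)^{-1/2})$, where $\delta$ is so small that $\|a\|_{r,I_0}<\infty$. Put $U_n=\|\partial_t^nu\|_{L^2(I_n\times(0,L))}$.

Multiply $\partial_t^nu$ by a Lipschitz cut-off that is supported in $I_n$ and equals $1$ on $I_{n+1}$. Maximal regularity gives

$$U_{n+1}\le C(n+1)^{3/2}U_n+C\sum_{j=0}^n\binom njM_jU_{n-j}+CM_n.$$

Suppose that $U_j\le KM_j$ for $j\le n$, with $K\ge1$. By (A.1),

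$$U_{n+1}\le CK\big((n+1)^{3/2}+4\big)M_n.$$

This is at most $KM_{n+1}$ for $n\ge n_0$, with $n_0$ independent of $K$. Choosing $K$ large, we get $U_n\le KM_n$ for all $n$. The equation and the Sobolev embedding then give $|\partial_t^nu(\cdot,0)|\le CM_{n+2}$ on $[t-\delta,t+\delta]$. A fixed shift of the index does not change the radius. ∎

**Lemma 4.3.** *Let $I'$ and $I\subset J$ be compact intervals, with $I'$ interior to $I$. Let $0<r<r'$ and $\|a\|_{r',I}\le K$. If $f$ is supported in $I'$ and $\|f\|_{r',I}<\infty$, then (4.2) has a unique smooth solution $E_\pm f$ on $J\times[0,r]$ that equals $f$ at $z=0$. It vanishes for $t\notin\operatorname{supp}f$. Moreover, for $\lambda\ge1$,*

$$\Big|\frac{E_\pm(e^{\lambda^2t}f)}{e^{\lambda^2t}\cosh\lambda z}-f(t)\Big|\le\frac C\lambda\|f\|_{r',I},\tag{4.5}$$

*where $C$ depends only on $I,I',r,r'$ and $K$.*

*Proof.* Let $\tilde a=\pm\chi a$, where the cut-off $\chi$ is supported in $I$ and equals $1$ near $I'$. We look for $\theta=e^{\lambda^2t}G$ with

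$$G_{zz}=(\lambda^2+\partial_t)G-\tilde azG,\qquad G(\cdot,0)=f,\qquad G_z(\cdot,0)=0.$$

Take the Fourier transform in $t$ and put $\mu=\sqrt{\lambda^2+i\xi}$. The problem becomes

$$\hat G(\xi,z)=\cosh(\mu z)\hat f(\xi)-\int_0^z\frac{\sinh\mu(z-s)}{\mu}\,s\,\widehat{\tilde aG}(\xi,s)\,ds.\tag{4.6}$$

With $\nu=\sqrt{|\xi|/2}$, we have

$$|\mu|\ge\lambda,\qquad0\le\operatorname{Re}\mu\le\lambda+\nu,\qquad|\mu-\lambda|\le|\xi|/\lambda.$$

Fix $\rho\in(r,r')$. We use the submultiplicative norms $|f|_\rho=\int e^{\rho\nu}|\hat f|\,d\xi$ of Lemma A.1. Write (4.6) as $G=G^0+\mathcal KG$. Then $e^{-\lambda z}|G^0(z)|_{\rho-z}\le|f|_\rho$, and

$$e^{-\lambda z}|\mathcal KG(z)|_{\rho-z}\le\frac{r|\tilde a|_\rho}\lambda\int_0^ze^{-\lambda s}|G(s)|_{\rho-s}\,ds.$$

Hence the series $G=\sum_n\mathcal K^nG^0$ converges, and

$$|G-G^0|\le e^{\lambda z}\big(e^{r^2|\tilde a|_\rho/\lambda}-1\big)|f|_\rho .$$

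Since $\rho>r$, the function $G$ is smooth in $t$, and then in $z$ by the equation. In addition,

$$|\cosh\mu z-\cosh\lambda z|\le\frac{r|\xi|}\lambda e^{(\lambda+\nu)z}\le\frac C\lambda e^{\lambda z}e^{\rho\nu}.$$

Together with Lemma A.1, these bounds give $|G-f\cosh\lambda z|\le C\lambda^{-1}e^{\lambda z}\|f\|_{r',I}$.

By unique continuation, $\theta$ vanishes for $t\notin\operatorname{supp}f$. It therefore solves (4.2) with the original coefficient $a$, and it is the only solution with its Cauchy data. This proves (4.5). The existence of $E_\pm f$ is the case $\lambda=1$, applied to $e^{-t}f$. ∎

Under (4.1), we can only count on solving sideways across the shorter side, and that side changes with time. Because $E_\pm$ is local in time, this is enough.

**Lemma 4.4.** *Let $t_0\in J$ with $t_0<T$. Let $\theta^0_\pm$ be smooth solutions of (4.2) on $J\times[0,L]$ that satisfy (4.3) for $t\le t_0$, and whose traces at $z=L$ have infinite radius. Then some pair coincides with $\theta^0_\pm$ for $t\le t_0$.*

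*Proof.* The defect $f=b\,\theta_-^0(\cdot,0)-\theta^0_+(\cdot,0)$ vanishes for $t\le t_0$, and $R_f\ge R_h$ by Lemma 4.2. By (4.1), we can cover $[t_0,T]$ by the interiors of finitely many compact intervals $I_j$, each with a sign $\epsilon_j$ and numbers $r_j<r_j'$, such that

$$\ell_{\epsilon_j}<r_j\ \text{ on }I_j,\qquad a,\ 1/b\ \text{and}\ f\ \text{have finite norm }\|\cdot\|_{r_j',I_j}.$$

Take a subordinate partition of unity $(\chi_j)$ and set

$$\theta_+=\theta_+^0+\sum_{\epsilon_j=+}E_+(\chi_jf),\qquad\theta_-=\theta_-^0-\sum_{\epsilon_j=-}E_-(\chi_jf/b).$$

The $j$-th term is extended by zero for $t\notin\operatorname{supp}\chi_j$, so it is defined whenever $z\le\ell_{\epsilon_j}(t)$. All these terms vanish for $t\le t_0$, and together they cancel the defect for $t\le T$. ∎

### 4.2. Restoring positivity

**Proposition 4.5.** *If the functions $\theta_\pm^0$ in Lemma 4.4 are positive for $t\le t_0$, then the pair can be chosen positive for all $t\le T$.*

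*Proof.* Let $t_*$ be the supremum of the $s\le T$ such that some pair coincides with $\theta^0_\pm$ for $t\le t_0$ and is positive for $t\le s$. By Lemma 4.4 and continuity, $t_*>t_0$.

By the symmetry $x\mapsto L-x$, we may assume that $\ell_+(t_*)\le\ell_-(t_*)$. Choose $r<r'$ and an interval $I=[t_*-5\delta,t_*+5\delta]\subset J\cap(t_0,\infty)$ such that $\ell_+<r$ on $I$, and such that $a$, $b$ and $1/b$ have finite norm $\|\cdot\|_{r',I}$. Let $\chi$ be a cut-off equal to $0$ for $t\le t_*-4\delta$ and to $1$ for $t\ge t_*-3\delta$. For large $\lambda$, put

$$P_\lambda(t,z)=e^{\lambda^2(t-t_*+2\delta)}\cosh\lambda z.$$

**Step 1. The longer side.** Let $\Theta_-^0=P_\lambda g$ be the solution of (4.2), with the minus sign, on $J\times[0,L]$ such that $g(t,L)=\chi(t)$ and $g=0$ for $t\le t_*-4\delta$. The function $u=g-\chi$ satisfies

$$\mathcal Lu:=u_t-u_{zz}-2\lambda\tanh(\lambda z)u_z=-\chi'-az(\chi+u),\qquad u_z(t,0)=u(t,L)=0.$$

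The function $p(z)=(L-z\tanh\lambda z)/(2\lambda)$ satisfies $\mathcal Lp=1$, $p'(0)=0$ and $0\le p\le L/(2\lambda)$. Since $\mathcal L$ commutes with $\partial_t$, the maximum principle gives, for every $n$,

$$\|\partial_t^nu\|_{L^\infty(I\times(0,L))}\le\frac L{2\lambda}\big\|\partial_t^n\big(\chi'+az(\chi+u)\big)\big\|_{L^\infty(I\times(0,L))}.$$

By (A.1), the finite quantity $S_n=\max_{j\le n}\|\partial_t^ju\|_{L^\infty(I\times(0,L))}/M_j(r')$ satisfies $S_n\le C\lambda^{-1}(1+S_n)$, with $C$ independent of $n$ and $\lambda$. For large $\lambda$ we conclude that

$$\sup_{0\le z\le L}\|g(\cdot,z)-\chi\|_{r',I}\le C/\lambda.\tag{4.7}$$

**Step 2. The shorter side.** Apply the construction of Lemma 4.4 to $\Theta_+^0=0$ and $\Theta_-^0$. Choose the partition of unity so that one member $\chi_1$, independent of $\lambda$, is attached to $I$ with the sign $+$ and is the only nonzero member on $[t_*-4\delta,t_*+\delta]$. The resulting pair $\Theta_\pm$ vanishes for $t\le t_*-4\delta$. For $t\le t_*+\delta$,

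$$\Theta_-=P_\lambda g,\qquad \Theta_+=E_+\big(P_\lambda(\cdot,0)\,\chi_1\,b\,g(\cdot,0)\big).$$

By (4.5) and (4.7), uniformly on $t_*-4\delta\le t\le t_*+\delta$,

$$\Theta_-=P_\lambda\big(\chi+O(1/\lambda)\big),\qquad\Theta_+=P_\lambda\big(b\chi+O(1/\lambda)\big).\tag{4.8}$$

**Step 3. Superposition.** Fix a pair $\theta_\pm$ that equals $\theta_\pm^0$ for $t\le t_0$ and is positive for $t\le t_*-\delta$. As $\lambda\to\infty$, (4.8) has three consequences.

- For $t\le t_*-3\delta$, we have $|\Theta_\pm|\le Ce^{-\lambda^2\delta+\lambda L}\to0$.
- For $t_*-3\delta\le t\le t_*-\delta$, the functions $\Theta_\pm$ are positive.
- For $t_*-\delta\le t\le \min\{T,t_*+\delta\}$, we have $\Theta_\pm\ge ce^{\lambda^2\delta}\to\infty$.

So for large $\lambda$ the pair $\theta_\pm+\Theta_\pm$ is positive up to time $\min\{T,t_*+\delta\}$, and it equals $\theta^0_\pm$ for $t\le t_0$. This forces $t_*=T$ and proves the proposition. ∎

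Under (4.4), the profile $P_\lambda$ corresponds to $y=h'-2\lambda\tanh\lambda(x-h)$, which is a viscous shock centered on the mass.

### 4.3. Proof of Theorem 4.1

**Part 1.** The radius is lower semicontinuous, so $h=\bar h$ satisfies (4.1) on an open interval $J\supset[0,T]$. Let $\theta_\pm^0$ be the solutions of (4.2) that equal $1$ for $t\le0$ and at $z=L$. Proposition 4.5, with $t_0=0$, gives a positive pair. Then (4.4) is the required solution.

**An initial segment for general data.** Take $\ell=2L$ in Section 3.1 and extend $y^0(x^0+\cdot)$ to a real function $u^0\in\mathcal V$. Put

$$u(t)=S(t)u^0,\qquad h_*(t)=x^0+\int_0^tu(s,0)\,ds.$$

Let $t_0>0$ be so small that $3t_0<\min\{T,\zeta_0\}$ and $0<h_*<L$ on $[0,3t_0]$. We claim that every path $h$ that equals $h_*$ on $[0,2t_0]$, and satisfies (4.1) on some $J=(0,T_1)$ with $T_1>T$, is a trajectory.

For $0<t<2t_0$ and $0\le z\le L$, define

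$$\theta^*_\pm(t,z)=c_\pm(t)\exp\Big(\mp\frac12\int_0^z\big(u(t,\pm s)-u(t,0)\big)\,ds\Big),$$

where $(\log c_\pm)'=-u_z(t,0\pm)/2$ and $c_+(t_0)=b(t_0)c_-(t_0)>0$. By (3.1), these positive functions satisfy (4.2) and (4.3). They are smooth, and analytic in $t$ by Lemma 3.1.

Let $\chi$ be a cut-off that equals $1$ for $t\le4t_0/3$ and vanishes for $t\ge5t_0/3$. Let $\theta_\pm^0$ solve (4.2) on $J\times[0,L]$, with $\theta^0_\pm=\theta_\pm^*$ for $t\le t_0$ and $\theta_\pm^0(\cdot,L)=\chi\theta_\pm^*(\cdot,L)$. Proposition 4.5 and (4.4) give a solution that equals $u(t,x-h_*(t))$ for $t\le t_0$. It has the prescribed initial data, which proves the claim.

**Part 2.** With a cut-off, glue $\bar h$ to the constant $\bar h(\tau)$ on a short interval to the left of $\tau$. This does not lower the radius, and it changes the position as little as we wish, so (4.1) is preserved. For small $t_0$, glue that constant to $h_*$ on $[2t_0,3t_0]$, where both functions have infinite radius. The claim applies to the resulting path.

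**Part 3.** Approximate $\bar h\in\mathcal P$ by a polynomial $p\in\mathcal P$. Glue $p$ to $h_*$ on $[2t_0,3t_0]$ by a convex combination. The claim applies, and the resulting trajectories converge uniformly to $p$ as $t_0\to0$. ∎

## 5. The obstruction when $N\ge k$

**Theorem 5.1.** *Let $N\ge k$, fix the initial data, and let $\bar h\in\mathcal P$. There are $\delta,r>0$ with the following property. For each compact interval $I\subset(0,T)$ there is a constant $C_I$, independent of the controls, such that every trajectory with $\max_i\|h_i-\bar h_i\|_{L^\infty(0,T)}\le\delta$ satisfies*

$$\|h_i'\|_{r,I}\le C_I,\qquad 1\le i\le N.$$

**Corollary 5.2.** *For any initial data, (1.1) is approximately tracking controllable if and only if $N=1$ and $k=2$. In all other cases, every element of $\mathcal P$ that is a uniform limit of trajectories is Gevrey of order two in $(0,T)$, and the trajectories are nowhere dense in $\mathcal P$.*

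*Proof.* If trajectories converge to $\bar h\in\mathcal P$, the bounds of Theorem 5.1 pass to the limit by the Arzelà–Ascoli theorem. Paths that are not smooth in $(0,T)$ are dense in $\mathcal P$, so the closure of the set of trajectories has empty interior. The positive statement is part 3 of Theorem 4.1. ∎

The complement of this closure is open and dense. Hence, for $N\ge k$, even the polynomial paths that cannot be tracked approximately are dense in $\mathcal P$.

### 5.1. Two estimates

We call $(h_j(t),h_{j+1}(t))$ the $j$-th *chamber*. It is *closed* if it touches no control, that is, if $k-1\le j\le N-1$. A closed chamber exists exactly when $N\ge k$.

**Lemma 5.3.** *In each chamber there is a function $\varphi>0$, unique up to a constant factor, such that $\varphi_t=\varphi_{xx}$ and $y=-2\varphi_x/\varphi$. Along an adjacent mass,*

$$\frac d{dt}\log\varphi(t,h_i)^2=-y_x(t,h_i)-\frac12h_i'^2,\tag{5.1}$$

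*where $y_x$ is the trace from that chamber. If the chamber is closed, then*

$$\frac d{dt}\int\varphi^2\,dx=-2\int\varphi_x^2\,dx.\tag{5.2}$$

*Proof.* By the Burgers equation, the form $-y\,dx+(y^2/2-y_x)\,dt$ is closed. Take $\log\varphi^2$ to be a primitive of it. This gives the heat equation and (5.1). When $\int\varphi^2$ is differentiated, the contribution of an endpoint $h_i$ is, up to sign,

$$2\varphi\varphi_x+h_i'\varphi^2=(h_i'-y)\varphi^2.$$

It vanishes at a mass and at an uncontrolled wall. ∎

**Lemma 5.4.** *Let $\gamma:[0,T']\to[0,L]$ be continuous. Suppose that $|y^0|\le M$ and $|y(t,\gamma(t))|\le M$. Then, for $t\le T'$,*

$$y\le M+\frac2{L-x}\quad\text{if }\gamma(t)\le x<L,\qquad y\ge-M-\frac2x\quad\text{if }0<x\le\gamma(t).$$

*Proof.* By symmetry it suffices to prove the first bound. The function $W=M+2/(L-x)$ satisfies $W>0$, $W'>0$ and $W''\le WW'$. Put $p=(y-W)_+$ for $x>\gamma(t)$, and $p=0$ elsewhere. This function vanishes near $\gamma$, near $L$ and at $t=0$. Integration by parts gives

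$$
\begin{aligned}
\frac12\frac d{dt}\Big(\int p^2+\sum_im_ip(t,h_i)^2\Big)={}&-\int p_x^2-\int ypp_x+\int p\,(W''-yW')\\
&-\sum_im_ip(t,h_i)W'(h_i)h_i'.
\end{aligned}
$$

The last two terms are nonpositive, because $y>W$ wherever $p>0$. The first two are at most $\frac14\|y\|_{L^\infty}^2\int p^2$. Gronwall's lemma yields $p=0$. ∎

We will also use the following standard local estimate. Suppose that $\psi_t=\psi_{zz}+\beta(t)\psi_z$ on $(0,T')\times(-\rho,\rho)$. Then

$$\|\beta\|_{L^\infty}+\|\psi\|_{L^\infty_tL^2_z}+\|\psi(0,\cdot)\|_{H^2}\le K\ \Longrightarrow\ \|\psi_z(\cdot,0)\|_{L^\infty}\le C(K,\rho,T').\tag{5.3}$$

Indeed, $\psi_z$ solves the same equation, has bounded initial data, and is locally bounded in $L^2$ by the energy estimate.

### 5.2. Proof of Theorem 5.1

Put $\bar h_0=0$, $\bar h_{N+1}=L$ and $\delta=\frac1{10}\min_{t,j}(\bar h_{j+1}-\bar h_j)$. Consider a solution with $|h_i-\bar h_i|\le\delta$ for all $i$. No constant below depends on this solution.

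**Step 1. The middle of a closed chamber.** For each closed chamber, fix a smooth curve $\gamma_j$ within distance $\delta$ of $(\bar h_j+\bar h_{j+1})/2$. The tube $|x-\gamma_j(t)|\le\delta$ lies inside the chamber.

Normalize the function $\varphi_j$ of Lemma 5.3 by $\int\varphi_j(0,x)^2dx=1$. Its initial value is then a fixed positive function in $H^2$, and (5.2) gives $\int\varphi_j^2\le1$. In the tube, $\varphi_j$ dominates the solution of the heat equation with the same initial value and zero lateral values. That solution does not depend on the controls. Using also (5.3), we obtain

$$\varphi_j(t,\gamma_j(t))\ge c>0,\qquad|y(t,\gamma_j(t))|\le C,\qquad0\le t\le T.\tag{5.4}$$

In Steps 2 and 3 we write $h=h_N$, $m=m_N$, $\varphi=\varphi_{N-1}$ and $\gamma=\gamma_{N-1}$. By Lemma 5.4, $y\le C$ on $[\gamma,h+\delta]$. Since $(\log\varphi^2)_x=-y$ and $0<h<L$, it follows that

$$h'\le C,\qquad\int_0^T|h'|\,dt\le C,\qquad\varphi(t,h)\ge c.\tag{5.5}$$

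**Step 2. A Riccati inequality.** For $0<z<\delta$, put

$$U(t,z)=y(t,h+z),\qquad w=U-h',\qquad\varrho(z)=(1-z/\delta)^3,\qquad\eta=-\varrho'.$$

Define

$$Z=\log\frac{\varphi(t,h)^2}{\int\varphi^2}-mh'-\int_0^\delta U\varrho\,dz,\qquad D=2\,\frac{\int\varphi_x^2}{\int\varphi^2}+\frac14\int_0^\delta\eta w^2\,dz.$$

Since $U_t=(w_z-w^2/2)_z$, $w(t,0)=0$ and $\eta(\delta)=0$,

$$\frac d{dt}\int U\varrho=-y_x(t,h+)-\int\eta'w-\frac12\int\eta w^2.$$

Combine this with (5.1), (5.2) and $mh''=[y_x]$. Both traces of $y_x$ cancel, and we find

$$Z'=2\,\frac{\int\varphi_x^2}{\int\varphi^2}+\frac12\int\eta w^2+\int\eta'w-\frac12h'^2\ \ge\ D-\frac12h'^2-C_0,\tag{5.6}$$

where $C_0=\int\eta'^2/\eta<\infty$.

There is a constant $C_1$ such that

$$1+m|h'|\le Z+C_1\le C\big(1+|h'|+\sqrt D\big).\tag{5.7}$$

The lower bound follows from (5.5), $U\le C$ and $\int\varphi^2\le1$. The upper bound follows from

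$$\varphi(t,h)^2\le C\|\varphi\|_{L^2}^2+2\|\varphi\|_{L^2}\|\varphi_x\|_{L^2},\qquad \Big|\int w\varrho\Big|\le C\Big(\int\eta w^2\Big)^{1/2}.$$

Now set

$$Y(t)=(Z(t)+C_1)\exp\int_0^t\Big(\frac{|h'|}{2m}+C_0\Big)ds.$$

By (5.6) and (5.7), $Y'\ge D\ge0$. The exponential factor is bounded by (5.5), so

$$Y\le C\big(1+|h'|+\sqrt{Y'}\big).$$

Divide by $Y$ and integrate over $(t,T)$. Since $Y$ is nondecreasing, (5.5) and the Cauchy–Schwarz inequality give

$$T-t\le\frac C{Y(t)}+C\sqrt{T-t}\,\Big(\int_t^T\frac{Y'}{Y^2}\Big)^{1/2}\le\frac C{Y(t)}+C\sqrt{\frac{T-t}{Y(t)}}.$$

Hence $Y(t)\le C/(T-t)$.

From now on we fix $T'<T$ and let constants depend on it. On $[0,T']$ the functions $Z$ and $h'$ are bounded. Since $U\le C$, the definition of $Z$ and (5.5) then bound $\int|U|\varrho$. Thus

$$|h'(t)|+\int_0^\delta|U(t,z)|\varrho\,dz+\int_0^{T'}D\,ds\le C,\qquad t\le T'.\tag{5.8}$$

**Step 3. The fluid on the controlled side.** Let $\varphi_N$ be the function of Lemma 5.3 in the last chamber. Put $\psi(t,z)=\varphi_N(t,h+z)$, normalized by $\psi(0,0)=1$. Consider

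$$\Gamma(t)=\int_0^\delta\eta\log\psi^2\,dz=\log\psi(t,0)^2-\int_0^\delta U\varrho\,dz.$$

Since $\partial_t\log\psi^2=w^2/2-w_z-h'^2/2$, we have

$$\Gamma'=\frac12\int\eta w^2+\int\eta'w-\frac12h'^2.$$

By (5.8), $\Gamma$ is bounded on $[0,T']$. Using (5.8) again, together with $\partial_z\log\psi^2=-U$, we get $|\log\psi|\le C$ on $[0,T']\times[0,\delta/2]$. As $\psi_t=\psi_{zz}+h'\psi_z$, estimate (5.3) gives

$$|y(t,h_N(t)+\delta/4)|\le C,\qquad t\le T'.$$

**Step 4. Conclusion.** If $k=2$, the symmetric argument bounds $y$ along $h_1-\delta/4$. If $k=1$, (5.4) bounds $y$ along $\gamma_0$. In both cases, Lemma 5.4 applied to the two outer curves gives

$$|y|\le C\qquad\text{for } h_1-\delta/4\le x\le h_N+\delta/4,\quad t\le T'.$$

Fix $i$ and put $u(t,z)=y(t,h_i+z)$ for $|z|<\delta/4$. Testing its equation with $\chi^2u$, for a spatial cut-off $\chi$, bounds $u_z$ in $L^2((0,T')\times(-\delta/8,\delta/8))$. Let $\tilde\chi$ be supported in $(-\delta/8,\delta/8)$ and equal $1$ on $[-\delta/16,\delta/16]$. Then $(\partial_t+A)(\tilde\chi u)$ is bounded in $L^2(0,T';\mathcal H)$, and the initial value of $\tilde\chi u$ is a fixed element of $\mathcal V$. Maximal regularity gives

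$$\|u(t)\|_{H^1(-\delta/16,\delta/16)}\le C,\qquad t\le T'.$$

Proposition 3.3 now proves the theorem with $r=\delta/20$. ∎

### 5.3. One mass and one control

*Remark 5.5.* Let $N=k=1$ and $y^0=0$. Lemma 5.4 with $\gamma=0$ and $M=0$ gives $h'\le2/(L-h)$. Hence

$$(L-h(t))^2\ge(L-x^0)^2-4t$$

for every control. In contrast with Theorem 4.1, a positive time is needed to move the mass a given distance towards the control.

Nevertheless, small regular motions can still be tracked exactly.

**Proposition 5.6.** *Let $N=k=1$ and $y^0=0$. Let $p$ be defined near $[0,T]$, vanish for $t\le0$, and satisfy $R_p>L-x^0$ on $[0,T]$. Then $h=x^0+\varepsilon p$ is a trajectory for all sufficiently small $|\varepsilon|$.*

*Proof.* Choose $L-x^0<r<r'<L$ and a compact neighborhood $I$ of $[0,T]$ such that $p$, $p'$ and $p''$ have finite norm $\|\cdot\|_{r',I}$. By Lemma A.1, the functions $h-x^0$, $h'$, $h''$ and $1/h-1/x^0$ are $O(\varepsilon)$ in this norm.

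In the closed chamber put $\varphi(t,x)=e^{-h'x^2/(4h)}\Phi(t,x/h)$, where $\Phi=1$ for $t\le0$ and

$$\Phi_t=h^{-2}\Phi_{ss}+V\Phi,\qquad\Phi_s(t,0)=\Phi_s(t,1)=0,\qquad V=\frac{hh''s^2}4-\frac{h'}{2h}.$$

Then $\varphi_t=\varphi_{xx}$, $\varphi_x(t,0)=0$, and $2\varphi_x+h'\varphi=0$ at $x=h$. The function $u=\Phi-1$ solves

$$u_t-(x^0)^{-2}u_{ss}=\big(h^{-2}-(x^0)^{-2}\big)u_{ss}+V(1+u).$$

Apply maximal regularity in $X=H^1(I;L^2)\cap L^2(I;H^2)$ to each time derivative. By (A.1), the quantity $S_n=\max_{j\le n}\|\partial_t^ju\|_X/M_j(r')$ satisfies $S_n\le C|\varepsilon|(1+S_n)$. Since $X$ embeds in $C(I\times[0,1])$, we get $\sup_s\|u(\cdot,s)\|_{r',I}=O(\varepsilon)$. Hence

$$\theta_-(t,z)=\varphi(t,h-z)\exp\Big(-\frac{h'z}2+\frac14\int_0^th'^2\Big)$$

is a positive solution of (4.2), and $\|\theta_-(\cdot,0)-1\|_{r',I}=O(\varepsilon)$.

The same estimates hold for the solution $\theta_+^0$ of (4.2) that equals $1$ for $t\le0$ and at $z=L$. Let $\chi$ be a cut-off supported inside $I$ and equal to $1$ on $[0,T]$, and put

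$$\theta_+=\theta_+^0+E_+\Big(\chi\big(b\,\theta_-(\cdot,0)-\theta_+^0(\cdot,0)\big)\Big).$$

By (4.5) with $\lambda=1$, we have $\theta_+=1+O(\varepsilon)$ on $[0,T]\times[0,r]$. Also $L-h<r$ for small $\varepsilon$. Thus (4.4) defines a solution, and $y(t,0)=0$ because $\varphi_x(t,0)=0$. ∎

## 6. Open problems and possible extensions

- **The borderline case.** Condition (1.2) does not decide the paths for which $R_{\bar h}\ge d$ with equality at some time. By analogy with [DL], one expects a Sobolev-type condition there, depending on the class of controls.
- **The trajectories for one control.** Theorem 5.1 and Proposition 5.6 do not describe this set completely. In particular, we have not proved that $R_h\ge L-h$ is necessary when the mass is closer to the wall than to the control.
- **The cost of tracking.** Proposition 4.5 may use a succession of increasingly strong shocks, and it gives no useful bound on the controls. The optimal cost in terms of the acceleration of the target remains to be found.
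- **Other fluids.** Section 3 does not use the Hopf–Cole transformation, but Sections 4 and 5 do. It is natural to ask which count holds for other convex fluxes, or for pistons in a viscous compressible gas.

## Appendix A. Gevrey functions

We normalize the Fourier transform by $f(t)=\int\hat f(\xi)e^{i\xi t}d\xi$. As in Section 4, $\nu=\sqrt{|\xi|/2}$ and $|f|_\rho=\int e^{\rho\nu}|\hat f|\,d\xi$.

**Lemma A.1.**

1. *We have $\|fg\|_{r,I}\le3\|f\|_{r,I}\|g\|_{r,I}$. Hence finiteness of this norm is preserved by sums, products and exponentials, and by inversion near a nonzero constant.*
2. *The function $R_f$ is lower semicontinuous, and $R_{f'}=R_f$.*
3. *We have $|fg|_\rho\le|f|_\rho|g|_\rho$. If $f\in C^\infty(\mathbb R)$ is supported in $I$ and $\rho<r$, then $|f|_\rho\le C\|f\|_{r,I}$.*

*Proof.* The first statement follows from Leibniz' rule and

$$\sum_{j=0}^n\binom njM_j(r)M_{n-j}(r)=M_n(r)\sum_{j=0}^n\binom nj^{-1}\le3M_n(r).\tag{A.1}$$

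Lower semicontinuity is immediate from the definition. The equality $R_{f'}=R_f$ holds because $M_{n+1}(r)/M_n(r)$ grows polynomially in $n$.

The product inequality in the third statement follows from the subadditivity of $\nu$. Finally, integration by parts gives

$$|\hat f(\xi)|\le C\|f\|_{r,I}\Big(\inf_n\frac{n!}{x^n}\Big)^2,\qquad x=r\nu/2.$$

For $0<q<1$ we have $e^{qx}\le(1-q)^{-1}\sup_nx^n/n!$. Thus $|\hat f|\le C_q\|f\|_{r,I}\,e^{-qr\nu}$, and it suffices to take $qr>\rho$. ∎

## References

[ABM] J. Apraiz, J. A. Bárcena-Petisco, J. Muñoz-Matute, *Tracking controllability on moving targets for parabolic equations*, arXiv:2603.28449.

[BZ] J. A. Bárcena-Petisco, E. Zuazua, *Tracking controllability for the heat equation*, arXiv:2310.00314.

[C] J.-M. Coron, *Some open problems on the control of nonlinear partial differential equations*, Contemp. Math. 446 (2007), 215–243.

[Da] E. B. Davies, *Uniformly elliptic operators with measurable coefficients*, J. Funct. Anal. 132 (1995), 141–169.

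[DF] A. Doubova, E. Fernández-Cara, *Some control results for simplified one-dimensional models of fluid-solid interaction*, Math. Models Methods Appl. Sci. 15 (2005), 783–824.

[Di] J. I. Díaz, *Obstruction and some approximate controllability results for the Burgers equation and related problems*, in Control of Partial Differential Equations and Applications (Laredo, 1994), Dekker, 1996.

[DL] L. Davron, P. Lissy, *Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2*, arXiv:2511.07326.

[DPRM] W. B. Dunbar, N. Petit, P. Rouchon, P. Martin, *Motion planning for a nonlinear Stefan problem*, ESAIM Control Optim. Calc. Var. 9 (2003), 275–296.

[FI] A. V. Fursikov, O. Yu. Imanuvilov, *On controllability of certain systems simulating a fluid flow*, in Flow Control, IMA Vol. Math. Appl. 68, Springer, 1995.

[GI] S. Guerrero, O. Yu. Imanuvilov, *Remarks on global controllability for the Burgers equation with two control forces*, Ann. Inst. H. Poincaré C 24 (2007), 897–906.

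[GKS] O. Glass, J. J. Kolumbán, F. Sueur, *Remote trajectory tracking of rigid bodies immersed in a 2D perfect incompressible fluid*, arXiv:2007.05235.

[H] T. Horsin, *Local exact Lagrangian controllability of the Burgers viscous equation*, Ann. Inst. H. Poincaré C 25 (2008), 219–230.

[K] J. J. Kolumbán, *Remote trajectory tracking of a rigid body in an incompressible fluid at low Reynolds number*, arXiv:2202.13709.

[KMV] M. Krstic, L. Magnis, R. Vazquez, *Nonlinear control of the viscous Burgers equation: trajectory generation, tracking, and observer design*, J. Dyn. Syst. Meas. Control 131 (2009), 021012.

[LMR] B. Laroche, P. Martin, P. Rouchon, *Motion planning for the heat equation*, Internat. J. Robust Nonlinear Control 10 (2000), 629–643.

[LSU] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

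[LTT] Y. Liu, T. Takahashi, M. Tucsnak, *Single input controllability of a simplified fluid-structure interaction model*, ESAIM Control Optim. Calc. Var. 19 (2013), 20–42.

[LW] Y. Liu, W. Wu, *Sharp trackable spaces and profiles for exact output tracking of Grushin-type parabolic equations*, arXiv:2612.48336.

[RRT] M. Ramaswamy, A. Roy, T. Takahashi, *Remark on the global null controllability for a viscous Burgers-particle system with particle supported control*, arXiv:2004.05626.

[SS] J.-C. Saut, B. Scheurer, *Unique continuation for some evolution equations*, J. Differential Equations 66 (1987), 118–139.

[VZ] J. L. Vázquez, E. Zuazua, *Large time behavior for a simplified 1D model of fluid-solid interaction*, Comm. Partial Differential Equations 28 (2003), 1705–1738; and *Lack of collision in a simplified 1D model for fluid-solid interaction*, Math. Models Methods Appl. Sci. 16 (2006), 637–678.
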